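# An elementary proof of consistency for neural estimators in parametric statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural estimator is a network trained on simulated data to return the parameter of a statistical model. Rödder, Hentschel and Engelke (2025) proved that its risk tends to zero with the number of replicates, provided that the network and the training set grow suitably. Their argument combines the Bernstein–von Mises theorem, the universal approximation theorem and generalization bounds for robust algorithms. We give a short proof that uses none of these. Beyond basic analysis and probability, it needs only the variance of a relative frequency and Lusin's theorem, and under the original assumptions even Lusin's theorem can be omitted. Of those assumptions, we keep only that the model is identifiable and the parameter space is bounded.

## 1 Introduction

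Suppose that $m$ independent replicates are observed from one member of a family $\{\mathcal P_\theta\}_{\theta\in\Theta}$, and that $\theta$ is to be estimated. If the likelihood is intractable but simulation is cheap, one can draw $N$ parameters from a prior, simulate a data set for each, and fit a neural network that predicts the parameter from the data (e.g., Sainsbury-Dale et al., 2024). Under quadratic loss, the target of this neural estimator is the posterior mean.

For a fixed data size, this is a nonparametric regression problem. Wei and Jiang (2025), building on White (1990), obtain convergence as $N\to\infty$ for networks with compactly supported summaries as inputs. Rödder et al. (2025) let both $m$ and $N$ grow. Their main result, Theorem 6.1, says that the risk of a weight-restricted empirical risk minimizer tends to zero in probability. Later work treats other estimators under regularity conditions: Li and Tang (2026) give finite-sample bounds for learned summaries and posteriors, and the preprint arXiv:2612.21119 studies the efficiency of deep sets. We know of no other proof of Theorem 6.1 itself.

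We keep the risk decomposition of Rödder et al. (2025) and treat each of its three terms by a direct argument. For the Bayes risk, we compare the true parameter with a draw from the posterior. Both fit the same empirical distribution function, so compactness forces them to be close. For the approximation error, we write down a network that imitates a step function. For the generalization error, we fix the weight bound before choosing $N$. The class of networks then no longer depends on $N$, and there are no rates to balance.

Sections 3–5 state these steps and credit the ideas behind them. Section 6 combines them. The complete proofs are in Appendix A and use no result of Rödder et al. (2025).

## 2 Setup and risk decomposition

### 2.1 Setup and notation

We work in the setting of Rödder et al. (2025). The prior $\Pi$ has a Lebesgue density on a Borel set $\Theta\subseteq\mathbb R^p$. The distributions $\mathcal P_t$, $t\in\Theta$, have jointly measurable Lebesgue densities on a Borel set $\mathcal Z\subseteq\mathbb R^d$. Let $\theta\sim\Pi$ and, given $\theta$, let $Z=(Z^1,\dots,Z^m)\sim\mathcal P_\theta^m$. Thus $Z$ takes values in $\mathbb R^D$, where $D=md$.

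The training data $(Z_i,\theta_i)$, $i=1,\dots,N$, are independent copies of $(Z,\theta)$. An estimator $f$ has risk and empirical risk

$$
R(f)=\mathbb E\|f(Z)-\theta\|_2^2,\qquad
R_N(f)=\frac1N\sum_{i=1}^N\|f(Z_i)-\theta_i\|_2^2 .
$$

Networks are fully connected, with activation $\sigma(x)=\max(x,0)$ and an affine output layer. We write $f_\phi$ for the network with parameters $\phi$, and $R(\phi)$, $R_N(\phi)$ for its risks. If $\phi$ is fitted to the training data, then $R(\phi)$ is a random variable.

The following assumption is in force throughout.

**Assumption 2.1.** There is $B<\infty$ with $\Theta\subseteq[-B,B]^p$.

Squared distances in this cube are at most $\Lambda=4pB^2$. We use two textbook facts.

**Relative frequencies.** If $\hat q$ is the relative frequency of an event of probability $q$ in $n$ independent trials, then

$$
\mathbb E(\hat q-q)^2=\frac{q(1-q)}{n}\le\frac1{4n}. \tag{1}
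$$

**Lusin's theorem** (Cohn, 2013, Section 7.4). Let $\nu$ be a Borel probability measure on a Borel set $S\subseteq\mathbb R^k$, and let $h_1,h_2,\dots$ be real Borel functions on $S$. For every $\eta>0$ there is a compact $K\subseteq S$ with $\nu(K)\ge1-\eta$ such that all restrictions $h_j|_K$ are continuous. (Apply the usual statement to $h_j$ with tolerance $2^{-j}\eta$, and intersect.)

### 2.2 Error decomposition

Let $f_m^*(z)=\mathbb E(\theta\mid Z=z)$ be the Bayes estimator, in a Borel version with values in $[-B,B]^p$. Conditional expectation is an orthogonal projection, so every bounded estimator $f$ satisfies

$$
R(f)-R(f_m^*)=\mathbb E\|f(Z)-f_m^*(Z)\|_2^2 . \tag{2}
$$

For a deterministic reference network $\phi_m^*$ and a fitted network $\phi$, Rödder et al. (2025) write

$$
R(\phi)=\underbrace{R(f_m^*)}_{\text{Bayes risk}}
+\underbrace{R(\phi_m^*)-R(f_m^*)}_{\text{approximation error}}
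+\underbrace{R(\phi)-R(\phi_m^*)}_{\text{generalization error}} .
$$

## 3 Bayes risk

The first term does not involve networks. It vanishes in the limit as soon as different parameters give different distributions.

**Assumption 3.1.** The model is identifiable: $\mathcal P_s\ne\mathcal P_t$ whenever $s\ne t$.

**Proposition 3.2.** *Under Assumptions 2.1 and 3.1, $R(f_m^*)\to0$ as $m\to\infty$.*

This is the mean-square form of a theorem of Doob (1949). The standard proof recovers $\theta$ from an infinite sample, using martingale convergence and the Lusin–Souslin theorem of descriptive set theory; see Miller (2018). Our proof works with finite samples and needs neither result.

We use that replacing $\theta$ by a posterior draw does not change the law of $(Z,\theta)$. This is known as the Nishimori identity (e.g., Barbier, 2019, Lemma 1). Comparing both parameters with one function of the data is a familiar device in the analysis of posterior sampling (e.g., Jalal et al., 2021).

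## 4 Approximation error

By (2), the Bayes estimator has to be approximated only in mean square. This requires no continuity or tail assumption.

**Proposition 4.1.** *Under Assumption 2.1, for every $m$ and $\varepsilon>0$ there is a network $\phi_m^*$ with two hidden layers and outputs in $[-B,B]^p$ such that*

$$
R(\phi_m^*)-R(f_m^*)<\varepsilon .
$$

Density of networks in $L^2$ is classical (Hornik, 1991), as is the use of two hidden layers to form indicators of boxes (Blum and Li, 1991). We give a ReLU version of the latter construction, in which the bound on the outputs holds automatically.

## 5 Generalization error

Fix $m$ and a reference network $\phi_m^*$ with $L$ weight matrices and outputs in $[-B,B]^p$. For $\alpha\ge1$, let $\Phi^{\alpha,L}$ be the restricted class of Rödder et al. (2025). It consists of the networks with $L$ weight matrices such that

- each layer has at most $\alpha$ neurons;
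- the absolute values of the weights entering each neuron sum to at most $\alpha$;
- the outputs on $\mathcal Z^m$ lie in $[-B,B]^p$.

This class contains $\phi_m^*$ for all large $\alpha$. For such $\alpha$, let $\phi_m^{N,\alpha}$ minimize $R_N$ over the members of $\Phi^{\alpha,L}$ that have the architecture of $\phi_m^*$. As in the original theorem, the minimizer is taken to exist and to be chosen measurably. We use only that

$$
\phi_m^{N,\alpha}\in\Phi^{\alpha,L}
\qquad\text{and}\qquad
R_N(\phi_m^{N,\alpha})\le R_N(\phi_m^*). \tag{3}
$$

The results therefore also hold for the minimizer over all of $\Phi^{\alpha,L}$, and for any training procedure that achieves (3).

**Proposition 5.1.** *Under Assumption 2.1, for fixed $m$ and $\alpha$ with $\phi_m^*\in\Phi^{\alpha,L}$,*

$$
\limsup_{N\to\infty}\ \mathbb E\,R(\phi_m^{N,\alpha})\le R(\phi_m^*).
$$

Uniform laws of large numbers for bounded equicontinuous classes are well known (Ranga Rao, 1962). Our proof compares empirical and true probabilities of small cells, which is also the idea behind the bounds of Xu and Mannor (2012). We use a countable grid on the whole space, so the cells need not be counted and the data need not be truncated.

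## 6 Statistical guarantees for neural estimators

### 6.1 Consistency results

**Theorem 6.1.** *Suppose that Assumptions 2.1 and 3.1 hold. Let $\varepsilon_m=R(f_m^*)$, or let $(\varepsilon_m)$ be any other positive sequence tending to zero. For each $m$, let $\phi_m^*$ be any network with outputs in $[-B,B]^p$ and*

$$
R(\phi_m^*)\le R(f_m^*)+\varepsilon_m. \tag{4}
$$

*Such networks exist with two hidden layers. Then there are $\alpha(m)\to\infty$ and $N(m)\to\infty$ for which $\phi_m=\phi_m^{N(m),\alpha(m)}$ satisfies*

$$
\mathbb E\,R(\phi_m)\le R(f_m^*)+2\varepsilon_m\longrightarrow0. \tag{5}
$$

*In particular, $R(\phi_m)\to0$ in probability.*

This contains Theorem 6.1 of Rödder et al. (2025), with the same architecture and the same estimator. They assume that $\Theta$ is compact, which gives Assumption 2.1. Their reference network has outputs in $[-B,B]^p$ and satisfies (4) with $\varepsilon_m=R(f_m^*)$. Their Bernstein–von Mises conditions require, for each $t\in\Theta$ and $r>0$, tests $\psi_m$ with

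$$
\mathbb E_t\psi_m\to0,\qquad \sup_{\|s-t\|>r}\mathbb E_s(1-\psi_m)\to0 .
$$

If $\mathcal P_s=\mathcal P_t$ for some $s\neq t$, then for $r<\|s-t\|$ the sequence $\mathbb E_t\psi_m=\mathbb E_s\psi_m$ would tend to both $0$ and $1$. Hence Assumption 3.1 holds. It is enough that the tests exist for $\Pi$-almost every $t$, since removing a null set from $\Theta$ changes neither $R$ nor the law of the training data.

Their other hypotheses are not needed. These are differentiability in quadratic mean, non-singular Fisher information, continuity and positivity of the prior density, continuity of $f_m^*$, and uniform tightness.

The consistency statements of their Corollary 6.2 also follow. For $(Z,\theta)$ independent of the training data, Fubini's theorem shows that the left-hand side of (5) equals $\mathbb E\|f_{\phi_m}(Z)-\theta\|_2^2$, which is also the mean of the pointwise risk at $\theta$.

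### 6.2 Discussion of the proof and Bayes efficiency

The table lists what each proof uses.

| Term | Rödder et al. (2025) | Appendix A |
|---|---|---|
| Bayes risk | Asymptotic normality of Bayes estimators (van der Vaart, 1998, Theorem 10.8) | Bound (1) with $n=m$, Lusin's theorem, a finite cover |
| Approximation error | Universal approximation (Cybenko, 1989), tightness, a clipping layer | Lusin's theorem, an explicit network |
| Generalization error | Pseudo-robustness (Xu and Mannor, 2012), covering numbers, Hoeffding's inequality, three coupled rates in $N$ | Bound (1) with $n=N$, a fixed grid |

Lusin's theorem serves only to weaken the assumptions. Under the original ones, differentiability in quadratic mean makes $t\mapsto\mathcal P_t$ continuous in total variation, so $K=\Theta$ works in Appendix A.1. Likewise $f_m^*$ is then continuous, so any compact subset of $\mathcal Z^m$ with large enough probability works in Appendix A.2.

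Theorem 6.1 also gives efficiency relative to the Bayes estimator. With $\varepsilon_m=R(f_m^*)/m$, the ratio $R(\phi_m)/R(f_m^*)$ is at least $1$ by (2) and has mean at most $1+2/m$ by (5). It therefore tends to $1$ in mean and in probability.

## 7 Conclusion

On a bounded parameter space, identifiability is the only property of the model that has to be checked for consistency of a neural estimator in the Bayesian sense. The networks enter the argument through two properties: one of them is close to the Bayes estimator, and all of them share an output bound and a Lipschitz constant. The proof thus applies to any architecture with these properties. Like the original theorem, our result asserts that suitable training sizes $N(m)$ exist. We do not address how fast they must grow.

## A Proofs of general results

### A.1 Bayes risk

*Proof of Proposition 3.2.* Draw $\theta'$ from the posterior distribution given $Z$, conditionally independently of $\theta$. Then $(Z,\theta')$ has the same law as $(Z,\theta)$. Since $\mathbb E(\theta'\mid Z,\theta)=f_m^*(Z)$, Jensen's inequality gives

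$$
R(f_m^*)\le\mathbb E\|\theta'-\theta\|_2^2 .
$$

Let $F_t$ be the distribution function of $\mathcal P_t$, and let $\hat F$ be the empirical distribution function of $Z^1,\dots,Z^m$. Applying (1) conditionally on $\theta$ gives $\mathbb E(\hat F(x)-F_\theta(x))^2\le1/(4m)$ for every $x$. By equality in law, the same holds with $\theta'$ in place of $\theta$. The triangle inequality in $L^2$ yields

$$
\mathbb E\bigl(F_\theta(x)-F_{\theta'}(x)\bigr)^2\le\frac1m . \tag{6}
$$

Fix $\eta>0$. By Lusin's theorem, there is a compact $K\subseteq\Theta$ with $\Pi(K)\ge1-\eta$ on which $t\mapsto F_t(x)$ is continuous for every $x\in\mathbb Q^d$. A distribution function is determined by its values on $\mathbb Q^d$. By identifiability, the compact set

$$
C=\{(s,t)\in K^2:\|s-t\|_2^2\ge\eta\}
$$

is therefore covered by the relatively open sets

$$
U_{x,\delta}=\{(s,t)\in K^2:|F_s(x)-F_t(x)|>\delta\},\qquad x\in\mathbb Q^d,\ \delta>0 .
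$$

None of these sets depends on $m$. Fix a finite subcover. By (6) and Markov's inequality, $\mathbb P((\theta,\theta')\in U_{x,\delta})\le1/(m\delta^2)$, and so $\mathbb P((\theta,\theta')\in C)\to0$.

We have $\|\theta'-\theta\|_2^2<\eta$ unless $\theta\notin K$, $\theta'\notin K$ or $(\theta,\theta')\in C$. The first two events each have probability at most $\eta$. Hence $\limsup_m R(f_m^*)\le\eta+2\Lambda\eta$, and $\eta$ was arbitrary. ∎

### A.2 Approximation error

*Proof of Proposition 4.1.* Choose $\eta\in(0,1)$ with $\eta+\Lambda\eta<\varepsilon$. By Lusin's theorem, there is a compact $K$ with $\mathbb P(Z\in K)\ge1-\eta$ on which $f_m^*$ is continuous, hence uniformly continuous. Take a grid of open cubes in $\mathbb R^D$ so fine that $\|f_m^*(z)-f_m^*(z')\|_2^2\le\eta$ whenever $z,z'\in K$ lie in the same cube.

For each of the finitely many cubes $Q$ that meet $K$, let $c_Q$ be a value of $f_m^*$ on $K\cap Q$, and put $g=\sum_Qc_Q\mathbf 1_Q$. The faces of the grid have probability zero because $Z$ has a density. By (2),

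$$
R(g)-R(f_m^*)\le\eta+\Lambda\eta<\varepsilon .
$$

For $Q=\prod_{j=1}^D(a_j,b_j)$ and $k\in\mathbb N$, define

$$
u_{Q,k}(z)=\sigma\Bigl(1-\sum_{j=1}^D\bigl[\sigma(1-k(z_j-a_j))+\sigma(1-k(b_j-z_j))\bigr]\Bigr).
$$

If $z\notin Q$, one of the inner terms is at least $1$. If $z\in Q$, all of them vanish for large $k$. Thus $0\le u_{Q,k}\le\mathbf 1_Q$, and $u_{Q,k}\to\mathbf 1_Q$ pointwise.

The function $g_k=\sum_Qc_Qu_{Q,k}$ is a network with two hidden layers. Its outputs lie in $[-B,B]^p$, since the cubes are disjoint. Bounded convergence gives $R(g_k)\to R(g)$, so $g_k$ is the required network for large $k$. ∎

### A.3 Generalization error

*Proof of Proposition 5.1.* In the maximum norm, each layer of a network $\phi\in\Phi^{\alpha,L}$ is $\alpha$-Lipschitz. The losses $\ell_\phi(z,t)=\|f_\phi(z)-t\|_2^2$ on $\mathcal Z^m\times\Theta$ therefore share the Lipschitz constant $4pB(\alpha^L+1)$. They take values in $[0,\Lambda]$.

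Fix $\eta>0$. A sufficiently fine grid partitions $\mathcal Z^m\times\Theta$ into countably many non-empty Borel cells $Q$, on each of which every $\ell_\phi$ varies by at most $\eta$. Let $\mu$ be the law of $(Z,\theta)$, and let $\mu_N$ be the empirical law of the training data. Simultaneously for all $\phi\in\Phi^{\alpha,L}$,

$$
R(\phi)-R_N(\phi)
\le\eta+\sum_Q\Bigl(\inf_Q\ell_\phi\Bigr)\bigl(\mu(Q)-\mu_N(Q)\bigr)
\le\eta+\Lambda\sum_Q\bigl(\mu(Q)-\mu_N(Q)\bigr)_+ .
$$

Each term of the last sum is at most $\mu(Q)$, and by (1) its mean is at most $N^{-1/2}$. Insert $\phi=\phi_m^{N,\alpha}$, use (3), and take expectations. Since $\mathbb E R_N(\phi_m^*)=R(\phi_m^*)$,

$$
\mathbb E\,R(\phi_m^{N,\alpha})\le R(\phi_m^*)+\eta+\Lambda\sum_Q\min\{\mu(Q),N^{-1/2}\}.
$$

The grid does not depend on $N$ and $\sum_Q\mu(Q)=1$, so the sum tends to zero by dominated convergence. As $\eta$ was arbitrary, the claim follows. ∎

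### A.4 Joint result

*Proof of Theorem 6.1.* The pair $(Z,\theta)$ has a Lebesgue density and the graph of $f_m^*$ is a null set, so $R(f_m^*)>0$. By Proposition 3.2, $R(f_m^*)\to0$. In all cases, then, $\varepsilon_m$ is positive and tends to zero, and networks satisfying (4) exist by Proposition 4.1.

For each $m$, choose $\alpha(m)\ge m$ with $\phi_m^*\in\Phi^{\alpha(m),L}$. By Proposition 5.1, there is $N(m)\ge m$ with $\mathbb E R(\phi_m)\le R(\phi_m^*)+\varepsilon_m$. Together with (4), this gives (5). Markov's inequality gives convergence in probability. ∎
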